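\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{cite}
\usepackage{amsmath}
\usepackage{amssymb}
\let\proof\relax
\let\endproof\relax
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ltwo}{\mathcal{L}_2}
\newcommand{\Le}{\mathcal{L}_{2e}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cI}{\mathcal{I}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\SG}{SG}

\title{\LARGE \bf Exact robust stabilizability of linear plants with one block of mixed or scaled-graph uncertainty}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A system has \emph{mixed} input-output properties if, for example, it is passive for some inputs and has small gain for the others. Such a property confines its scaled graph to a set $S$ that is in general not convex. We determine exactly when uncertainty of this kind can be stabilized by output feedback. The plant is finite-dimensional, linear and time-invariant, with one square uncertainty block and no algebraic loop. The set $S$ is compact, equals the closure of its interior, and contains the segment joining each of its points to its conjugate. We prove that some causal controller achieves a uniform finite gain against all uncertainties with scaled graph in $S$ if and only if $S$ is covered by real-centered discs, each of which can be handled by its own $H_\infty$ controller. A nonlinear controller with one state more than the plant then suffices. In particular, a mixed class is stabilizable if and only if each of its alternatives is. Linear controllers do not attain this limit: in second-order examples with a nearly maximal small-gain level, they fall short by an arbitrarily large factor, even if they are time-varying.
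\end{abstract}

\section{Introduction}
The classical robust stability tests describe an uncertain component by one quadratic inequality, such as a gain bound or passivity, that holds for all inputs \cite{Zames}. Many components are better described by a choice between inequalities. Such \emph{mixed} properties were formalized through frequency-dependent supply rates in \cite{Griggs07,Griggs09}, and through a splitting of the input space in \cite{Chaffey22}. Van den Eijnden and Chaffey \cite{EC} gave a general definition of the second kind, together with dissipation inequalities that certify it and an interconnection theorem. A mixed property in their sense is a bound on the scaled graph of the system \cite{Ryu,Chaffey23}.

The analysis of a given loop from such information is by now well developed, see \cite{Chen,Baron} for nonlinear systems and \cite{Liang,Zhang} for linear time-invariant (LTI) systems. This paper addresses the design question behind it. Given a plant and a mixed description of its uncertainty, is there any controller that stabilizes the loop?

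The closest earlier results fall into three groups. First, nonlinear controllers offer no advantage over LTI ones for a norm bound \cite{PoollaTing}, or for structured uncertainty satisfying several integral quadratic constraints simultaneously \cite{Savkin}. Second, for an unknown constant gain in a scalar loop, the limits of LTI control are given by conformal mapping \cite{KT}, and periodic controllers can improve the gain margin \cite{KPT}. Third, adaptive controllers can search for a fixed unknown model in a family \cite{Nussbaum,Martensson,Cusumano}, in some cases with finite gain \cite{Vinnicombe,Rantzer}. A mixed uncertainty fits none of these settings. It need not belong to any one of its alternatives, since the valid inequality depends on the input, and hence on the controller, and may change along a trajectory.

We answer the question for LTI plants of any dimension with one square uncertainty block and no algebraic loop. To each plant we attach an open set $\cR\subset\mathbb C$, membership of which is a linear matrix inequality (LMI). For the regions $S$ of Definition~\ref{def:region}, which include the nondegenerate finite-gain mixed classes of \cite{EC}, a uniform finite gain is achievable against all uncertainties with scaled graph in $S$ if and only if $S\subset\cR$. Necessity holds for arbitrary causal controllers. Sufficiency is proved with a controller that sweeps through a family of $H_\infty$ controllers as the logarithm of the measured energy grows. Scheduling by accumulated energy goes back to \cite{Nussbaum,Martensson}. Here, however, no fixed member of the family needs to be stabilizing, and the proof rests on a convexity property of $H_\infty$ synthesis and on the intermediate value theorem.

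Section~\ref{sec:prob} states the problem and recalls the solution for a single disc. Section~\ref{sec:main} gives the characterization, its consequence for mixed classes, and a separation from linear control. Section~\ref{sec:concl} concludes, and two proofs are placed in the Appendix.

\textbf{Notation.} We write $\mathbb S^n$ for the real symmetric $n\times n$ matrices and $|\cdot|$ for the Euclidean norm. For an interval $J$, $\langle u,y\rangle_J=\int_J u^\top y\,dt$ and $\|u\|_J^2=\langle u,u\rangle_J$. The subscript $T$ stands for $[0,T]$, and no subscript for the whole time axis. The square-integrable and locally square-integrable signals on $[0,\infty)$ form $\Ltwo$ and $\Le$, and $1_J$ is the indicator function of $J$. Stable proper real-rational transfer matrices form $RH_\infty$. They act on $\Ltwo(\R)$ by convolution, and $^*$ denotes the adjoint.

\section{Problem statement}\label{sec:prob}
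We first describe the loop and the uncertainty classes, and then recall the LMI solution of the $H_\infty$ problem in the form that we need.

\subsection{System setting}
Consider the plant
\begin{equation}\label{eq:plant}
\begin{split}
\dot x&=Ax+B_1w+B_2u+d_x,\quad x(0)=0,\\
z&=C_1x+D_1u+d_z,\\
y&=C_2x+D_2w+d_y,
\end{split}
\end{equation}
with state $x(t)\in\R^n$ and disturbance $d=(d_x,d_z,d_y)\in\Le$. The signals $z$ and $w$ have the same dimension, and all dimensions are otherwise arbitrary. The loop is closed by
\begin{equation}\label{eq:loop}
w=\Delta z,\qquad u=Ky.
\end{equation}
A \emph{controller} $K$ is any causal map on $\Le$. An \emph{uncertainty} $\Delta$ is a causal map on $\Le$ with $\Delta0=0$ that maps $\Ltwo$ into $\Ltwo$. Both may be nonlinear and time-varying. Disturbances added to $u$ or $w$ can be absorbed in $d$.

Throughout, we assume that $D_1=0$ or $D_2=0$, so that there is no algebraic loop. The loop is \emph{well-posed} if \eqref{eq:plant}--\eqref{eq:loop} has exactly one solution on $[0,T]$ for each $d$ and each $T$.

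\subsection{Problem formulation}
The scaled graph $\SG(\Delta)$ is the set of all $\zeta\in\mathbb C$ such that, for some nonzero $z\in\Ltwo$,
\begin{equation*}
\re\zeta=\frac{\langle z,\Delta z\rangle}{\|z\|^2},\qquad |\zeta|=\frac{\|\Delta z\|}{\|z\|}.
\end{equation*}

\begin{definition}\label{def:region}
A \emph{region} is a nonempty compact set $S\subset\mathbb C$ that equals the closure of its interior and contains the vertical segment $[\bar\zeta,\zeta]$ for each $\zeta\in S$. The class $\cD(S)$ consists of all uncertainties with $\SG(\Delta)\subset S$.
\end{definition}

For $\Theta\in\mathbb S^2$, the inequality
\begin{equation}\label{eq:iqc}
\Theta_{11}\|z\|^2+2\Theta_{12}\langle z,w\rangle+\Theta_{22}\|w\|^2\ge0
\end{equation}
says that $\Theta_{11}+2\Theta_{12}\re\zeta+\Theta_{22}|\zeta|^2\ge0$. For $\Theta_{22}<0$ this describes a disc centered on the real axis. A finite-gain mixed dissipative system \cite[Definition~1]{EC} satisfies, for each input, either one such disc inequality, or a second one together with $\langle z,w\rangle\ge-\varepsilon\|z\|^2$. Its scaled graph therefore lies in $S_1\cup S_2$, where $S_1$ is a disc and $S_2$ is the intersection of a disc with $\{\re\zeta\ge-\varepsilon\}$. This union is a region whenever both pieces have interior points. The basic example, ``gain at most $\mu$, or passive with gain at most $\gamma$'', is
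\begin{equation}\label{eq:Smg}
S_{\mu,\gamma}=\{|\zeta|\le\mu\}\cup\{|\zeta|\le\gamma,\ \re\zeta\ge0\},\quad \mu,\gamma>0.
\end{equation}

\begin{definition}\label{def:rs}
A controller \emph{robustly stabilizes} a class of uncertainties if the loop is well-posed for each constant gain $\Delta=kI$ in the class, and there are $\Gamma,\beta\ge0$ such that
\begin{equation}\label{eq:gain}
\|x\|_T+\|u\|_T\le\Gamma\|d\|_T+\beta
\end{equation}
for all $\Delta$ in the class, all $d$ and $T$, and all solutions on $[0,T]$.
\end{definition}

Our objective is to find all regions $S$ for which $\cD(S)$ can be robustly stabilized.

\subsection{Synthesis for a single disc}
For $k\in\R$ and $r>0$, put $m=r^2-k^2$. We identify the pair $(k,m)$ with the open disc
\begin{equation*}
\{|\zeta-k|<r\}=\{|\zeta|^2<2k\re\zeta+m\},
\end{equation*}
and associate with it the supply rate
\begin{equation*}
\sigma(z,w)=r^2|z|^2-|w-kz|^2=m|z|^2+2kz^\top w-|w|^2.
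\end{equation*}
The disc is \emph{admissible} if there are a finite-dimensional LTI controller, with state $x_c$, and a matrix $P\succ0$ such that, for $d=0$ and $\chi=(x,x_c)$,
\begin{equation}\label{eq:adm}
2\chi^\top P\dot\chi+\sigma(z,w)<0\quad\text{for all }(\chi,w)\ne0.
\end{equation}
By the bounded real lemma, this means that the controller internally stabilizes the loop with $\Delta=kI$, and makes the $H_\infty$ norm from $w-kz$ to $z$ smaller than $1/r$.

\begin{lemma}[\cite{GA,IS}]\label{lem:GA}
A disc is admissible if and only if there are $X,Y\in\mathbb S^n$ such that
\begin{subequations}\label{eq:lmi}
\begin{equation}\label{eq:lmiX}
2x^\top X(Ax+B_1w)+\sigma(C_1x,w)<0
\end{equation}
for all $(x,w)\neq0$ with $C_2x+D_2w=0$,
\begin{equation}\label{eq:lmiY}
2x^\top Y(A^\top x+C_1^\top w)+\sigma(B_1^\top x,w)<0
\end{equation}
for all $(x,w)\neq0$ with $B_2^\top x+D_1^\top w=0$, and
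\begin{equation}\label{eq:lmiC}
\begin{bmatrix}X&rI\\ rI&Y\end{bmatrix}\succ0.
\end{equation}
\end{subequations}
In that case a controller of order $n$ satisfies \eqref{eq:adm} with
\begin{equation}\label{eq:P}
P=\begin{bmatrix}X&\hat X\\ \hat X&\hat X\end{bmatrix},\qquad \hat X=X-r^2Y^{-1}.
\end{equation}
\end{lemma}

This is the cited result at level $1/r$ for the plant with input $w-kz$, with both matrix variables multiplied by $r$. The substitution creates no feedthrough from $u$ to $y$, because $D_2D_1=0$.

\section{Main results}\label{sec:main}
Theorem~\ref{th:main} characterizes the stabilizable regions, and Theorem~\ref{th:mixed} specializes it to mixed classes. Theorem~\ref{th:lin} shows that nonlinear control can be necessary.

\subsection{Characterization through admissible discs}
Let $\cR$ be the union of all admissible discs. The conditions \eqref{eq:lmi} are strict and persist when $r$ is decreased. Hence $\zeta\in\cR$ if and only if there are $X,Y,k$ that satisfy \eqref{eq:lmiX}, \eqref{eq:lmiY} and
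\begin{equation}\label{eq:point}
m=|\zeta|^2-2k\re\zeta,\quad
\begin{bmatrix}X&(\zeta-k)I\\(\bar\zeta-k)I&Y\end{bmatrix}\succ0.
\end{equation}
This is an LMI in $(X,Y,k)$.

We use time-invariant controllers of order $n+1$ of the form
\begin{equation}\label{eq:K}
\begin{gathered}
\begin{bmatrix}\dot x_c\\u\end{bmatrix}=G(\theta)\begin{bmatrix}x_c\\y\end{bmatrix},\qquad \dot E=|x_c|^2+|y|^2,\\
\theta=M\sin(\omega\log E).
\end{gathered}
\end{equation}
Here $G$ is a smooth matrix function, $M,\omega>0$, $x_c(0)=0$, $E(0)=0$, and $\theta=0$ as long as $E=0$.

\begin{theorem}\label{th:main}
Consider \eqref{eq:plant} with $D_1=0$ or $D_2=0$, and let $S$ be a region. The following statements are equivalent:
\begin{enumerate}
\item $S\subset\cR$.
\item Some controller robustly stabilizes $\cD(S)$.
\item Some controller robustly stabilizes the linear, possibly time-varying, members of $\cD(S)$.
\item Some controller robustly stabilizes the members of $\cD(S)$ that are time-invariant, possibly nonlinear, finite-dimensional state-space systems.
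\end{enumerate}
If they hold, a controller \eqref{eq:K} achieves 2) with $\beta=0$, and makes the loop well-posed for every $\Delta$ of finite incremental gain.
\end{theorem}

The proof uses two lemmas. The first is a convexity property of output-feedback synthesis in the parameters of the disc.

\begin{lemma}\label{lem:pencil}
If finitely many admissible discs have a common point, then every convex combination of their pairs $(k,m)$ is an admissible disc.
\end{lemma}

\begin{proof}
A combination is a disc that contains the intersection of the given discs and lies in their union. By induction it suffices to treat two discs $(k_0,m_0)$ and $(k_1,m_1)$, with weights $1-t$ and $t$.

A disc $(k',m')$ inside an admissible disc $(k,m)$ is admissible. Indeed, $|k-k'|\le r-r'$ and the Cauchy--Schwarz inequality give
\begin{equation*}
|w-kz|^2\le\tfrac{r}{r'}|w-k'z|^2+r(r-r')|z|^2,
\end{equation*}
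that is, $\sigma'\le(r'/r)\sigma$, so we can scale $P$ in \eqref{eq:adm}. This settles the case of nested discs.

Otherwise the two boundary circles share a point $\zeta_*$. The combined circle also passes through $\zeta_*$, so its radius satisfies
\begin{equation*}
r_t=|\zeta_*-(1-t)k_0-tk_1|\le(1-t)r_0+tr_1.
\end{equation*}
Combine the solutions of \eqref{eq:lmi} with the same weights. Then \eqref{eq:lmiX} and \eqref{eq:lmiY} hold, since they are affine in $(X,Y,k,m)$. Condition \eqref{eq:lmiC} holds with $(1-t)r_0+tr_1$ in place of $r$, and therefore with $r_t$.
\end{proof}

The second lemma shows that a single point outside $\cR$ is an obstruction for every controller. It is proved in Appendix~\ref{app:A}.

\begin{lemma}\label{lem:dest}
Let $k_0+j\rho\notin\cR$ with $\rho\ge0$. Let $K$ be a controller for which the loop with $\Delta=k_0I$ is well-posed and satisfies \eqref{eq:gain} for some $\Gamma,\beta$. Then $\rho>0$, and for each $\eta>0$ there is an uncertainty $\Delta_0$ with
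\begin{equation}\label{eq:thin}
\|\Delta_0v\|\le(\rho+4\eta)\|v\|,\quad |\langle v,\Delta_0v\rangle|\le4\eta\|v\|^2
\end{equation}
for all $v\in\Ltwo$, such that the loop with $\Delta=k_0I+\Delta_0$ has a solution with $d\in\Ltwo$ and $z\notin\Ltwo$. One can choose $\Delta_0$ linear, or alternatively time-invariant with four states.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Clearly 2) implies 3) and 4). Steps 1--5 derive 2) and the final assertion from 1). Step 6 derives 1) from either 3) or 4).

\emph{Step 1: a family of controllers.} We use the following selection principle. If $\cI\subset\R$ is compact, a relatively open subset of $\cI\times\R^N$ with nonempty convex sections contains the graph over $\cI$ of a smooth function on $\R$. Indeed, constant selections exist locally, and a partition of unity joins them.

Consider the triples $(\theta,k,m)$ for which $(k,m)$ is an admissible disc containing both $\theta$ and the fiber $\{\zeta\in S:\re\zeta=\theta\}$. They form an open set, since $S$ is compact. Its sections are convex by Lemma~\ref{lem:pencil}. They are nonempty for $\theta\in\re S$, because an admissible disc containing the top point of a fiber contains the whole fiber. Hence they are nonempty on
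\begin{equation*}
\cI=\re S+[-\eta,\eta]
\end{equation*}
for some $\eta>0$. The set $\cI$ is a finite union of disjoint compact intervals. Fix $M$ with $\cI\subset[-M,M]$.

Select smooth $k(\theta),m(\theta)$, with supply rate $\sigma_\theta$. Next select smooth solutions $X(\theta),Y(\theta)$ of \eqref{eq:lmi}, and define $P(\theta)$ by \eqref{eq:P}. For fixed $P$, $\chi$ and $w-kz$, the left side of \eqref{eq:adm} is convex in the controller matrix. We can thus also select a smooth $G(\theta)$ that satisfies \eqref{eq:adm} with $P(\theta)$ on $\cI$.

Below, $c$ and $c_i$ denote constants that do not depend on $\omega$, $\Delta$, $d$ or $T$. By compactness and Young's inequality, there is $\delta>0$ such that the loop with disturbances satisfies
\begin{equation}\label{eq:frozen}
2\chi^\top P(\theta)\dot\chi+\sigma_\theta(z,w)\le-2\delta\dot E+c|d|^2
\end{equation}
whenever $\theta\in\cI$.

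\emph{Step 2: the running gain.} Take $\Delta\in\cD(S)$ and a solution on $[0,T]$ with the controller \eqref{eq:K}. Define
\begin{equation*}
\Sigma(\vartheta,t)=m(\vartheta)\|z\|_t^2+2k(\vartheta)\langle z,w\rangle_t-\|w\|_t^2.
\end{equation*}
If $\|z\|_t=0$, causality gives $\|w\|_t=0$ and $\Sigma(\cdot,t)=0$. Otherwise put $a(t)=\langle z,w\rangle_t/\|z\|_t^2$. By causality, the input $1_{[0,t]}z$ produces a point $\zeta\in S$ with $\re\zeta=a(t)$ and $|\zeta|\ge\|w\|_t/\|z\|_t$. This point lies in the disc selected at $a(t)$. Therefore
\begin{equation}\label{eq:run}
a(t)\in\re S,\qquad \Sigma(a(t),t)>0.
\end{equation}
The function $a$ is continuous on the time interval where it is defined. Hence there is one component $[\theta_-,\theta_+]$ of $\cI$ such that, at all these times,
\begin{equation}\label{eq:comp}
\theta_-+\eta\le a(t)\le\theta_+-\eta.
\end{equation}

\emph{Step 3: the measured energy bounds all signals.} By \eqref{eq:lmiX}, Finsler's lemma, Young's inequality and compactness, there is $\delta'>0$ such that every trajectory of \eqref{eq:plant} satisfies
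\begin{multline*}
2x^\top X(\vartheta)\dot x+\sigma_\vartheta(z,w)\le-\delta'(|x|^2+|w|^2)\\+c(|u|^2+|y|^2+|d|^2)
\end{multline*}
for all $\vartheta\in\cI$ simultaneously. Given $t$, integrate this over $[0,t]$ with the constant $\vartheta=a(t)$, or with any $\vartheta\in\cI$ if $\|z\|_t=0$. The supply term is nonnegative by Step~2. Moreover, $|u|^2$, $|y|^2$ and $\frac{d}{dt}|x_c|^2$ are at most $c\dot E$. We obtain
\begin{multline}\label{eq:apriori}
|\chi(t)|^2+\|x\|_t^2+\|u\|_t^2+\|z\|_t^2+\|w\|_t^2\\ \le c\,(E(t)+\|d\|_t^2).
\end{multline}

\emph{Step 4: a sweep cannot be completed.} Let $E_0>\|d\|_T^2$, and suppose that $E(T)\ge e^{3\pi/\omega}E_0$. Then there is an interval $[t_0,t_1]\subset[0,T]$ on which $E\ge E_0$ and $\theta$ moves monotonically from $\theta_-$ to $\theta_+$. On this interval consider
\begin{equation*}
W=\chi^\top P(\theta)\chi+\Sigma(\theta,t).
\end{equation*}
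By \eqref{eq:apriori}, $|W|$ and $|\partial W/\partial\theta|$ are at most $c_1E$. Also $|\dot\theta|\le\omega M\dot E/E$. If $\omega Mc_1\le\delta$, then \eqref{eq:frozen} gives $\dot W\le-\delta\dot E+c|d|^2$, and so
\begin{equation}\label{eq:W}
\Sigma(\theta(t),t)\le W(t)\le c_2E(t_0)-\delta E(t).
\end{equation}
Fix $\omega$ so small that, in addition, $\delta e^{\eta/(\omega M)}>c_2$.

Let $t_*\in[t_0,t_1]$ satisfy $\theta(t_*)=\theta_-+\eta$. On $[t_*,t_1]$ we have $E(t)\ge e^{\eta/(\omega M)}E(t_0)$, so $\Sigma(\theta(t),t)<0$ by \eqref{eq:W}. By Step~2, $a(t)$ is defined and differs from $\theta(t)$ throughout $[t_*,t_1]$. But \eqref{eq:comp} gives $\theta(t_*)\le a(t_*)$ and $\theta(t_1)>a(t_1)$, which contradicts the intermediate value theorem.

Since $E_0>\|d\|_T^2$ was arbitrary, $E(T)\le e^{3\pi/\omega}\|d\|_T^2$. Now \eqref{eq:apriori} gives \eqref{eq:gain} with $\beta=0$.

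\emph{Step 5: well-posedness.} For $\epsilon>0$ consider the causal map $v\mapsto G(\theta)v$, where $\theta$ is computed from $E(t)=\epsilon+\|v\|_t^2$. Its derivative in a direction $\tilde v$ is bounded pointwise by $c|\tilde v|+c\omega|v||h|/E$, where $h(t)=\langle v,\tilde v\rangle_t$. As in the proof of Hardy's inequality, integration by parts gives
\begin{equation*}
Q:=\int_0^T\frac{|v|^2h^2}{E^2}dt\le2\int_0^T\frac{h\,v^\top\tilde v}{E}dt\le2\sqrt Q\,\|\tilde v\|_T.
\end{equation*}
Thus $Q\le4\|\tilde v\|_T^2$. The map is Lipschitz in $\|\cdot\|_T$, uniformly in $\epsilon$ and $T$, and by Fatou's lemma this persists for $\epsilon=0$.

Apply this with $v=(x_c,y)$, and let $\Delta$ have finite incremental gain. Since there is no algebraic loop, the loop equations read $\chi(t)=\int_0^t\mathcal F(\chi,d)\,d\tau$, where $\mathcal F$ is causal and Lipschitz in $\chi$ for each norm $\|\cdot\|_T$. Picard iteration gives a unique solution. The same argument shows that \eqref{eq:K} alone defines a causal map $y\mapsto u$.

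\emph{Step 6: necessity.} Let $K$ be as in 3) or 4), and suppose that $\zeta=k_0+j\rho\in S\setminus\cR$. By symmetry we may take $\rho\ge0$. Since $k_0\in S$, Lemma~\ref{lem:dest} applies and $\rho>0$. Choose an interior point $k'+j\rho'$ of $S$ close to $\zeta$, with $\rho'>0$. Take $\Delta_0$ of the relevant type, with $4\eta\le1$, and put
\begin{equation*}
\Delta=k_0I+\Delta_0,\qquad\Delta'=k'I+(\rho'/\rho)\Delta_0.
\end{equation*}
By \eqref{eq:thin}, $\SG(\Delta')$ lies in a rectangle, symmetric about the real axis, whose top edge shrinks to $k'+j\rho'$ as $\eta\to0$. Hence $\Delta'\in\cD(S)$ for small $\eta$. Moreover, $\|\Delta z-\Delta'z\|_T\le\epsilon\|z\|_T$, where
\begin{equation*}
\epsilon=|k_0-k'|+|1-\rho'/\rho|(\rho+1).
\end{equation*}
The solution from Lemma~\ref{lem:dest} becomes a solution of the loop with $\Delta'$ once $\Delta z-\Delta'z$ is absorbed in the disturbance. So \eqref{eq:gain} gives $\|z\|_T\le c(1+\|d\|+\epsilon\|z\|_T)$ for all $T$, where $c$ depends only on $\Gamma$, $\beta$ and the plant. If $k'+j\rho'$ is so close to $\zeta$ that $c\epsilon<1$, then $z\in\Ltwo$, a contradiction.
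\end{proof}

The mechanism of \eqref{eq:K} is a pursuit on the real line. The uncertainty may move its running gain $a(t)$ as fast as it likes, but it must do so continuously. If the energy keeps growing, the schedule $\theta$ has to cross $a$. At that moment the uncertainty and the closed loop satisfy opposite strict inequalities.

For linear systems, scaled graphs and scaled relative graphs coincide. The uncertainties with scaled \emph{relative} graph in $S$ thus form a class between those in 2) and 3), and the same criterion decides their robust stabilizability. Also, the uniformity of $\Gamma$ and $\beta$ was used only to reach boundary points of $S$. If an interior point of $S$ lies outside $\cR$, Step~6 applies with $\Delta'=\Delta$. Every controller that is well-posed for constant gains then fails to give a finite gain for some single linear $\Delta\in\cD(S)$.

\subsection{Mixed uncertainty classes}
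By an \emph{alternative} we mean a bounded set with nonempty interior that is defined by finitely many inequalities \eqref{eq:iqc} with $\Theta_{22}\le0$. An alternative is convex, and a finite union of alternatives is a region.

\begin{theorem}\label{th:mixed}
In the setting of Theorem~\ref{th:main}, let $S=S_1\cup\dots\cup S_N$ be a union of alternatives. The following statements are equivalent:
\begin{enumerate}
\item Some controller robustly stabilizes $\cD(S)$.
\item Each $S_i$ is contained in one admissible disc.
\item Each $\cD(S_i)$ is robustly stabilized by some LTI controller.
\end{enumerate}
\end{theorem}

\begin{proof}
Assume 2). For $\Delta\in\cD(S_i)$, truncating the input as in Step~2 above gives $\int_0^T\sigma\,dt\ge0$ for the disc containing $S_i$. Integrating \eqref{eq:adm}, with the disturbance terms bounded by Young's inequality, yields 3). Next, 3) gives $S_i\subset\cR$ for all $i$, and hence 1), both by Theorem~\ref{th:main}.

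Assume 1), so that $S_i\subset\cR$. We can write
\begin{equation*}
S_i=\{\zeta:\re\zeta\in J,\ |\zeta|^2\le\psi(\re\zeta)\},
\end{equation*}
where $J$ is a compact interval, $\psi$ is a minimum of finitely many affine functions, and $\psi(a)\ge a^2$ on $J$. Cover $S_i$ by finitely many admissible discs $\{|\zeta|^2<\ell_l(\re\zeta)\}$, with $\ell_l$ affine. Then $\max_l\ell_l-\psi$ is convex and positive on $J$. Let $a_0$ minimize it on $J$.

By the subgradient optimality condition, there is a convex combination $\ell$ of those $\ell_l$ that attain the maximum at $a_0$, such that $a_0$ also minimizes $\ell-\psi$ on $J$. Thus $\ell>\psi$ on $J$, and the disc of $\ell$ contains $S_i$. All discs in the combination contain $a_0$, because $\ell_l(a_0)>\psi(a_0)\ge a_0^2$. The disc of $\ell$ is therefore admissible by Lemma~\ref{lem:pencil}.
\end{proof}

For a single disc, Theorem~\ref{th:mixed} is a statement of the type proved in \cite{PoollaTing}. For the finite-gain mixed classes of \cite{EC}, it reduces stabilizability to two LMI problems. An alternative that is a disc is tested by \eqref{eq:lmi}. If a disc with center $k_2$ is cut by the line $\re\zeta=-\varepsilon$, the test for $S_2$ is the LMI \eqref{eq:lmiX}, \eqref{eq:lmiY}, \eqref{eq:point} at a corner of $S_2$, with the extra constraint $k\ge k_2$. Indeed, a closed disc through the corners with $k\ge k_2$ contains $S_2$, while a disc with $k<k_2$ that contains $S_2$ contains the uncut disc.

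The theorem depends on the scalar form \eqref{eq:iqc} of the supply rates, as the next example shows.

\begin{example}[Matrix-valued supply rates]\label{ex:matrix}
Let $\dot x=-x/2+w$, $z_1=x+u$, $z_2=x-u$ and $y=x$. The class $\|w\|\le\|z_1\|$ is robustly stabilized by $u=-y$, and the class $\|w\|\le\|z_2\|$ by $u=y$. The map $w=(z_1+z_2)/2$ satisfies at least one of these inequalities for every input. Yet it gives $\dot x=x/2$, whatever the controller.
\end{example}

\subsection{A separation from linear control}
We now compute $\cR$ for a family of plants and compare it with what linear controllers can achieve.

\begin{example}[A passive or small-gain actuator error]\label{ex:act}
For $b>1$, consider a minimal realization of
\begin{equation}\label{eq:ex}
y=\frac{s-b}{s^2-1}(u+w),\qquad z=u,
\end{equation}
and put $\kappa=(b-1)/(b+1)$. For $k=-1$ the loop is not stabilizable. For other $k$, the map from $w-kz$ to $z$ is the complementary sensitivity divided by $-(1+k)$. The complementary sensitivity must equal $1$ at $s=1$ and $0$ at $s=b$, and its infimal $H_\infty$ norm is $1/\kappa$, see \cite{KT}. Hence a disc is admissible if and only if $r<\kappa|1+k|$, and
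\begin{equation*}
\cR=\{\zeta:|\im\zeta|<\kappa|1+\zeta|\}.
\end{equation*}
By Theorem~\ref{th:main}, the mixed class given by \eqref{eq:Smg} is robustly stabilizable if and only if
\begin{equation}\label{eq:exlim}
\mu<\kappa\quad\text{and}\quad\gamma<\frac{\kappa}{\sqrt{1-\kappa^2}}=\kappa\,\frac{b+1}{2\sqrt b}.
\end{equation}
\end{example}

There is no trade-off between $\mu$ and $\gamma$ in \eqref{eq:exlim}. For linear controllers there is.

\begin{theorem}\label{th:lin}
For the plant \eqref{eq:ex} and each $\gamma>\kappa$, there is $\mu_0\in(0,\kappa)$ such that, for $\mu_0<\mu<\kappa$, no linear controller, time-varying or not, robustly stabilizes $\cD(S_{\mu,\gamma})$.
\end{theorem}

The proof is in Appendix~\ref{app:B}. As $\mu\uparrow\kappa$, the controller \eqref{eq:K} thus tolerates a passive gain that is $(b+1)/(2\sqrt b)$ times the limit for linear controllers. This factor is unbounded in $b$.

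\section{Conclusions}\label{sec:concl}
For an LTI plant with one square uncertainty block and no algebraic loop, the stabilizable scaled-graph regions are exactly those inside one LMI-described set $\cR$. Mixing alternatives with scalar supply rates does not affect stabilizability, but it can make nonlinear control necessary.

Several questions remain open. Our bound on the closed-loop gain is exponential in $1/\omega$, and the smallest achievable gain is not determined. The necessity proof uses time-varying or nonlinear uncertainties, so it does not settle the case of LTI uncertainty. Finally, the pursuit argument is one-dimensional, and Example~\ref{ex:matrix} shows that matrix-valued supply rates require a different criterion.

\appendix
\subsection{Proof of Lemma~\ref{lem:dest}}\label{app:A}
Building a destabilizing operator from a train of pulses follows \cite{MT,Shamma}. The adaptive choice of the pulses in Step~3 is an instance of Blackwell's approachability strategy \cite{Blackwell}.

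Replacing $w$ by $w-k_0z$ translates $\cR$, preserves the form of \eqref{eq:plant}, and changes $d$ by a constant invertible matrix. We may thus assume $k_0=0$.

The pair $(A,B_2)$ is stabilizable. Otherwise a compactly supported $d_x$ would excite an uncontrollable mode that is not in $\Ltwo$, contrary to \eqref{eq:gain}. Likewise $(C_2,A)$ is detectable, since an unobservable mode can be added to a solution by a compactly supported $d_x$ without changing $y$ and $u$. Hence a small disc around $0$ is admissible, and $\rho>0$.

\emph{Step 1: Youla coordinates.} Choose $F,L$ such that $A+B_2F$ and $A+LC_2$ are Hurwitz. Remove $\Delta$, treat $w$ as an external signal, and let $d=(-Lg,0,g)$ for another external signal $g$. This \emph{driven loop} is the loop with $\Delta=0$ and disturbance $(B_1w-Lg,0,D_2w+g)$. It is therefore well-posed and obeys \eqref{eq:gain} with this disturbance. Define
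\begin{equation*}
\dot{\hat x}=A\hat x+B_2u-L\nu,\quad \nu=y-C_2\hat x,\quad v=u-F\hat x,
\end{equation*}
with $\hat x(0)=0$. The error $e=x-\hat x$ satisfies
\begin{equation*}
\dot e=(A+LC_2)e+(B_1+LD_2)w.
\end{equation*}
Consequently, for every controller,
\begin{equation}\label{eq:youla}
z=T_1w+T_2v+T_4g,\qquad\nu=T_3w+g,
\end{equation}
with fixed $T_i\in RH_\infty$, where $T_3w=C_2e+D_2w$.

We will use the following \emph{masking property}. If $p$ is added to $w$ and $-1_{[0,\tau]}T_3p$ is added to $g$, then $u$, $y$ and $v$ do not change on $[0,\tau]$. Indeed, adding the increment of $e$ to $x$ and keeping $u$ and $y$ solves the new equations on $[0,\tau]$, and solutions are unique.

\emph{Step 2: probing signals.} Each $Q\in RH_\infty$ defines an internally stabilizing LTI controller $v=Q\nu$. For all such $Q$ and all $c\in\R$,
\begin{equation}\label{eq:lower}
\|T_1-cI+T_2QT_3\|_\infty^2\ge c^2+\rho^{-2}.
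\end{equation}
Otherwise the left side is below $c^2+1/m$ for some $m>\rho^2$. With $k=-cm$ we have
\begin{equation*}
m\big(|z-cw|^2-(c^2+1/m)|w|^2\big)=\sigma(z,w).
\end{equation*}
The bounded real lemma then makes $(k,m)$ admissible, although this disc contains $j\rho$.

We recall the four-block distance formula \cite[Sec.~8.1]{Francis}. Let $R_1,R_2,R_3\in RH_\infty$, with $R_2$ of full column rank and $R_3$ of full row rank on $j\R\cup\{\infty\}$. Then
\begin{equation*}
\inf_{Q\in RH_\infty}\|R_1+R_2QR_3\|_\infty=\sup\langle R_1p,q\rangle,
\end{equation*}
where the supremum is over unit vectors $p,q\in\Ltwo(\R)$ such that $R_3p$ vanishes for $t<0$ and $R_2^*q$ vanishes for $t>0$. Apply this to
\begin{equation*}
R_1=\begin{bmatrix}T_1-cI&0\\0&0\end{bmatrix},\ R_2=\begin{bmatrix}T_2\\ \epsilon I\end{bmatrix},\ R_3=\begin{bmatrix}T_3&\epsilon I\end{bmatrix}.
\end{equation*}
The upper left block of $R_1+R_2QR_3$ obeys \eqref{eq:lower}. The first components $p,q$ of nearly optimal vectors thus have norm at most one and satisfy
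\begin{equation}\label{eq:probe}
\begin{gathered}
\|T_3p\|_{(-\infty,0]}\le\epsilon,\qquad\|T_2^*q\|_{[0,\infty)}\le\epsilon,\\
\langle(T_1-cI)p,q\rangle\ge\sqrt{c^2+\rho^{-2}}-\epsilon.
\end{gathered}
\end{equation}
For fixed $c$, the last inequality keeps $\|p\|$ and $\|q\|$ away from zero as $\epsilon\to0$. By normalization and approximation, \eqref{eq:probe} therefore has smooth, compactly supported solutions of unit norm for every $c\in\R$ and every $\epsilon>0$.

\emph{Step 3: a train of pulses.} Fix $\alpha\in(0,1/\rho)$ and $\lambda>0$ with $(1+\lambda)/\alpha^2\le(\rho+\eta)^2$. Starting from $w^0=0$ and $g^0=0$, we construct inputs $w^i,g^i$ of the driven loop with $\|w^i\|^2=i$ and $\|g^i\|\le1$. By \eqref{eq:gain}, the responses satisfy $z^i\in\Ltwo$ and $\|v^i\|\le\bar v_i$, where $\bar v_i$ does not depend on the choices made.

At stage $i$, let a number $c_i$ be given. Take a solution $p,q$ of \eqref{eq:probe} for $c=c_i$ and a small $\epsilon_i\le2^{-i}$. Delay both signals by $\tau_i$ to obtain $p_i,q_i$. For large $\tau_i$, their supports and $\tau_i$ lie in a bounded interval $I_i\subset[i+1,\infty)$ that is to the right of $I_{i-1}$ and satisfies $\|z^{i-1}\|_{I_i}\le\epsilon_i$. Put
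\begin{equation*}
w^i=w^{i-1}+p_i,\qquad g^i=g^{i-1}-1_{[0,\tau_i]}T_3p_i.
\end{equation*}
By masking, $v^i-v^{i-1}$ vanishes before $\tau_i$. Hence \eqref{eq:youla} and \eqref{eq:probe} give
\begin{multline*}
\langle z^i-c_ip_i,q_i\rangle\ge\sqrt{c_i^2+\rho^{-2}}\\-\epsilon_i\,(2+\|T_4\|_\infty+\bar v_i+\bar v_{i-1}).
\end{multline*}
We choose $\epsilon_i$ so that the right side is at least $\sqrt{c_i^2+\alpha^2}$.

Later stages change nothing up to the end of $I_i$. We thus obtain limit signals $w,z\in\Le$ and $g\in\Ltwo$ of the driven loop. Write $Z_i=\|z\|_{I_i}^2$ and $h_i=\langle z,w\rangle_{I_i}$. Expanding $\|z-c_ip_i\|_{I_i}^2\ge c_i^2+\alpha^2$, and using $\|p_i\|=1$, gives
\begin{equation}\label{eq:step}
Z_i-2c_ih_i\ge\alpha^2,\qquad h_i^2\le Z_i.
\end{equation}

Arrange the pulses in consecutive groups of $N$. Let $c_i$ be $\lambda$ times the sum of $h_l$ over the earlier pulses of the same group. This number is known at stage $i$. Denote the sums of $Z_i$ and $h_i$ over a group by $Z$ and $h$. Since $2\sum c_ih_i=\lambda(h^2-\sum h_i^2)$, summing \eqref{eq:step} gives
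\begin{equation*}
(1+\lambda)Z\ge N\alpha^2+\lambda h^2.
\end{equation*}
For $N$ large, depending only on $\alpha,\lambda,\eta$, each group therefore satisfies
\begin{equation}\label{eq:group}
N\le(\rho+\eta)^2Z,\qquad|h|\le\eta Z.
\end{equation}
In particular, $z\notin\Ltwo$.

\emph{Step 4: a linear uncertainty.} Cut $[0,\infty)$ into consecutive bounded intervals $J_0,J_1,\dots$ with $\|z\|_{J_i}=R$. Each of them meets at most two groups that it does not contain. By \eqref{eq:group},
\begin{align*}
\|w\|_{J_i}^2&\le(\rho+\eta)^2R^2+2N,\\
|\langle z,w\rangle_{J_i}|&\le\eta R^2+\sqrt{2N}R.
\end{align*}
Put $\bar\rho=\rho+2\eta$, and take $R$ so large that these bounds are at most $\bar\rho^2R^2$ and $2\eta R^2$. Let $e_i=1_{J_i}z/R$. In a real Hilbert space of dimension at least two, each vector in the unit ball is the midpoint of two unit vectors. Hence
\begin{equation*}
1_{J_i}w/R=a_ie_i+\bar\rho\,(f_i^++f_i^-)/2,\qquad|a_i|\le2\eta,
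\end{equation*}
with unit vectors $f_i^\pm$ supported on $J_i$ and orthogonal to $e_i$. Define real-linear isometries from the complex square-summable sequences into $\Ltwo$ by
\begin{equation*}
V_\pm\xi=\textstyle\sum_i\big((\re\xi_i)e_i+(\im\xi_i)f_i^\pm\big).
\end{equation*}

Choose $\varrho\in(0,1)$ such that the function
\begin{equation*}
\varphi(s)=j\,\frac{2\eta}{\pi}\log\frac{1+\varrho s}{1-\varrho s}
\end{equation*}
satisfies $\varphi(1)=j\bar\rho$. On $|s|\le1$ we have $|\re\varphi|\le\eta$, since the fraction inside the logarithm has positive real part. We also have $|\varphi|\le\bar\rho$ there, since $\varphi/j$ has nonnegative Taylor coefficients. Let $\Phi$ be convolution with the Taylor coefficients of $\varphi$, and set
\begin{equation*}
\Delta_0=\tfrac12\big(V_+\Phi V_+^*+V_-\Phi V_-^*\big)+\textstyle\sum_{i\ge1}a_ie_i\langle e_{i-1},\cdot\rangle.
\end{equation*}
The last sum has norm at most $2\eta$, so \eqref{eq:thin} holds. Since $\varphi(0)=0$, the output on $J_i$ depends only on the input before $J_i$. Thus $\Delta_0$ is causal and extends to $\Le$.

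Finally, $V_\pm^*z$ is the constant sequence $R$, whose image under $\Phi$ converges geometrically to $j\bar\rho R$. Hence $w-\Delta_0z\in\Ltwo$. Absorbing this difference in $d$ gives the required solution.

\emph{Step 5: a time-invariant uncertainty.} Write $z_*,w_*$ for the signals from Step~3, and let
\begin{equation*}
\sigma_{1,2}=2\eta|z|^2\pm z^\top w,\qquad\sigma_3=(\rho+\eta)^2|z|^2-|w|^2.
\end{equation*}
Along $(z_*,w_*)$, the integrals $\int_0^t\sigma_l\,d\tau$ are bounded below. Indeed, completed groups contribute nonnegatively by \eqref{eq:group}, and an incomplete group has $w$-energy at most $N$. For $t_0\in[0,1]$, define $\Delta_0$ by
\begin{gather*}
\dot\xi_l=\sigma_l(z,w),\qquad\dot\vartheta=\psi,\qquad w=\psi\,w_*(\vartheta+t_0),\\
\psi=\max\{0,\min\{1,\xi_1,\xi_2,\xi_3\}\},
\end{gather*}
with zero initial state. This system is time-invariant and locally Lipschitz, and its solutions are global because $0\le\vartheta(t)\le t$. If $\xi_l\le0$, then $w=0$ and $\dot\xi_l\ge0$. So $\xi_l\ge0$ at all times, which gives \eqref{eq:thin}.

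Since $w_*$ vanishes on $[0,2]$, the output $w$ vanishes on $[0,1]$ for every input and every $t_0$. Add to the disturbance of Step~3 a constant $d_z$ on $[0,1]$, and then put $t_0=1-\vartheta(1)$. For large $d_z$, the values $\xi_l(1)$ are so large that all $\xi_l$ stay above $1$ along $(z_*,w_*)$ for $t\ge1$. Then $\psi=1$ and $w=w_*$ for $t\ge1$, so the loop has a solution with $z=z_*$ for $t\geq1$. This proves the lemma. \hfill$\square$

\subsection{Proof of Theorem~\ref{th:lin}}\label{app:B}
Suppose that a linear $K$ robustly stabilizes $\cD(S_{\mu,\gamma})$, where $\mu<\kappa$. The driven loop of Appendix~\ref{app:A} is then linear, so it satisfies \eqref{eq:gain} with $\beta=0$. Let $H$ be its bounded causal map $w\mapsto z$ for $g=0$. For $f\in\Ltwo(\R)$, write $f_\tau$ for the restriction of $f(\cdot-\tau)$ to $[0,\infty)$.

\emph{Step 1: a necessary inequality.} If the closed disc with center $k$ and radius $r>0$ lies in $S_{\mu,\gamma}$, then
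\begin{equation}\label{eq:rep}
\liminf_{\tau\to\infty}\big(\|f_\tau-kHf_\tau\|-r\|Hf_\tau\|\big)\ge0.
\end{equation}
Suppose that the expression stays below a negative constant along some $\tau_i\to\infty$. Pass to a subsequence along which $\|Hf_{\tau_i}\|$ converges, necessarily to a positive limit. Since $H$ is causal and bounded, we may also assume that $f_{\tau_i}$ and $Hf_{\tau_i}$ have norm at most $2^{-i}$ outside $J_i$, for consecutive bounded intervals $J_i$ that partition $[0,\infty)$.

Put $w=\sum_if_{\tau_i}$ and $z=Hw$. These differ from $\sum_i1_{J_i}f_{\tau_i}$ and $\sum_i1_{J_i}Hf_{\tau_i}$ by elements of $\Ltwo$. Hence $z\notin\Ltwo$, and there is $i_0$ such that $\|w-kz\|_{J_{i+1}}<r\|z\|_{J_i}$ for $i\ge i_0$. The causal linear operator
\begin{equation*}
\Delta=kI+\sum_{i\ge i_0}1_{J_{i+1}}(w-kz)\,\frac{\langle z,\cdot\rangle_{J_i}}{\|z\|_{J_i}^2}
\end{equation*}
satisfies $\|\Delta-kI\|\le r$, and $w-\Delta z$ has compact support. This contradicts \eqref{eq:gain} and proves \eqref{eq:rep}.

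\emph{Step 2: $\kappa H$ is close to an all-pass system.} Let $U(s)=(s-b)/(s+b)$, which is unitary on $\Ltwo(\R)$. Put $q(t)=\sqrt2e^{-t}1_{[0,\infty)}(t)$ and $p=U^{-1}q$. For the plant \eqref{eq:ex}, the functions in \eqref{eq:youla} satisfy
\begin{equation*}
T_1(1)=-1,\qquad T_1(b)=T_2(1)=T_3(b)=0.
\end{equation*}
Thus $T_1/U$ and $T_3/U$ are stable. In particular, $T_3p$ vanishes for $t<0$. Pairing a signal in $\Ltwo$ with $q$ gives $\sqrt2$ times its Laplace transform at $s=1$. Hence $\langle T_2v,q\rangle=0$ for all $v\in\Ltwo$, and
\begin{equation*}
\langle T_1p,q\rangle=T_1(1)/U(1)=1/\kappa.
\end{equation*}

Drive the loop with $w=p_\tau$ and $g=-1_{[0,\tau]}T_3p_\tau$. Then $\|g\|\to0$ as $\tau\to\infty$, and $v$ vanishes before $\tau$ by masking. From \eqref{eq:youla} and linearity, $\langle Hp_\tau,q_\tau\rangle\to1/\kappa$. On the other hand, \eqref{eq:rep} with $k=0$ and $r=\mu$ gives $\limsup\|Hp_\tau\|\le1/\mu$. Therefore
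\begin{equation}\label{eq:rigid}
\limsup_{\tau\to\infty}\|\kappa Hp_\tau-(Up)_\tau\|^2\le\kappa^2/\mu^2-1.
\end{equation}

\emph{Step 3: superposition.} Let $r=\min\{\kappa,\gamma-\kappa\}$. The closed disc with center $\kappa$ and radius $r$ lies in the passive part of $S_{\mu,\gamma}$. Fix $\eta>0$ with $2\eta\kappa<r(1-2\eta)$.

The Fourier transform of $p$ has no zeros, so the translates of $p$ span a dense subspace of $\Ltwo(\R)$. Since $U(\infty)=1$, there is a finite sum $f=\sum_lc_lp(\cdot-t_l)$ with $\|f\|=1$ and $\|Uf-f\|\le\eta$. It does not depend on $\mu$ or $K$. Choose $\mu_0\in(0,\kappa)$ such that $\sum_l|c_l|\sqrt{\kappa^2/\mu_0^2-1}\le\eta$. For $\mu>\mu_0$, linearity and \eqref{eq:rigid} give
\begin{equation*}
\limsup_{\tau\to\infty}\|f_\tau-\kappa Hf_\tau\|\le2\eta,
\end{equation*}
and hence $\liminf\|Hf_\tau\|\ge(1-2\eta)/\kappa$. This contradicts \eqref{eq:rep} for $k=\kappa$. \hfill$\square$

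\end{document}
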